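# ON THE UPPER TAIL OF THE LARGEST EIGENVALUE OF A SAMPLE COVARIANCE MATRIX AND THE EXACT RANGE OF THE MOMENT METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $S=WW'/n$, where $W$ is $p\times n$, $p/n\to y\in(0,\infty)$, and the entries are iid with mean zero and variance one. Their law may depend on $n$, provided their squares are uniformly integrable. We show that, on the logarithmic scale and up to exponentially small terms, the upper tail of the largest eigenvalue of $S$ is determined by the tail of one diagonal entry. No higher moment and no regularity of the law is needed. For entries bounded by $o(\sqrt n)$ we deduce the limit of $(E\operatorname{tr}S^k)^{1/k}$ when $\log n\ll k\ll n$. This gives, with the exact constant, the range of powers in which the moment estimate of Yin, Bai and Krishnaiah is true.

**Keywords:** Largest eigenvalue, sample covariance matrix, large deviations, moment method, truncation.

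## 1. INTRODUCTION

The significance level of a test based on the largest root $\lambda_{\max}$ of $S=WW'/n$ is an upper tail probability of $\lambda_{\max}$. For standardized iid entries, Geman (1980) found the almost sure limit $\lambda_+=(1+\sqrt y)^2$ of $\lambda_{\max}$ under a growth condition on all moments. Yin, Bai and Krishnaiah (1984) needed only a fourth moment, and Bai, Silverstein and Yin (1988) showed that this is necessary.

What can still be improved is the estimate behind the theorem. Yin, Bai and Krishnaiah truncate the entries at $\delta\sqrt n$, with $\delta\to0$ slowly, and from then on use only a bounded third moment. They obtain
$$(E\operatorname{tr}S^k)^{1/k}\to\lambda_+ \tag{1.1}$$
when $k/\log n\to\infty$ and $\delta^{1/6}k/\log n\to0$. By the inequalities of Bandeira and van Handel (2016) and Latała, van Handel and Youssef (2018), the last condition may be replaced by $\delta^2k\to0$. To find where (1.1) stops being true, one needs the large deviations of $\lambda_{\max}$ for truncated entries.

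Large deviations are known for several classes of laws. Guionnet and Husson (2020) and Cook, Ducatez and Guionnet (2023) treated sub-Gaussian entries, for which the speed is $n$. Augeri (2016) treated Wigner matrices with stretched exponential tails, and Augeri and Basak (2023) treated sparse Wigner matrices with sub-Gaussian weights. The role of the longest row goes back to Seginer (2000), whose estimate holds up to a constant factor. For sparse matrices, Tikhomirov and Youssef (2021) and Alt, Ducatez and Knowles (2021) expressed the typical norm through the longest row.

In the present paper we assume only that the squared entries are uniformly integrable. This covers every fixed law of finite variance and its standardized truncations at levels tending to infinity. It does not cover the sparse models just mentioned. Put $f(t)=(1+t)(y+t)/t$. For $t>\sqrt y$, $0<\varepsilon<1$ and large $n$ we prove
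$$c\min\{1,nP(S_{11}\ge1+t+\varepsilon)\}-e^{-cn}\le P(\lambda_{\max}>f(t))\le nP(S_{11}\ge1+t-\varepsilon)^{1-\varepsilon}+e^{-cn}.$$

Now let $\delta\to0$, $\delta\sqrt n\to\infty$ and $k/\log n\to\infty$. We deduce that (1.1) holds for all standardized iid entries bounded by $\delta\sqrt n$, with bounded third absolute moment, if and only if
$$\limsup\frac{\delta^2k}{\log(\delta\sqrt n)}\le\kappa_*(y):=\inf_{t>\sqrt y}\frac{t}{\log(f(t)/\lambda_+)}.$$
For example, $\kappa_*(1)\approx8.4$. If instead $\delta$ is fixed, the probabilities $P(\lambda_{\max}>\lambda_++\varepsilon)$ are summable for all such entries and all $\varepsilon>0$ if and only if $\delta\le y^{1/4}/2$.

## 2. PRELIMINARIES

Throughout, $p/n\to y\in(0,\infty)$. The entries of $W$ are iid copies of a real variable $w=w^{(n)}$ such that
$$Ew=0,\qquad Ew^2=1,\qquad \sigma^2(T):=\sup_nEw^2I_{[|w|>T]}\to0\quad(T\to\infty).\tag{2.1}$$
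We write
$$x=w/\sqrt n,\qquad X=W/\sqrt n,\qquad \pi_n(t)=P(S_{11}\ge1+t).$$
The function $f$ increases from $\lambda_+$ to $\infty$ on $[\sqrt y,\infty)$.

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A *line* is a row or a column. Positive constants $c,C$ may depend on all fixed parameters but not on $n$, and inequalities are asserted for large $n$. Let $X^T$ be the matrix $(x_{ij}I_{[|w_{ij}|>T]})$ minus its expectation.

We use six known results.

**(A)** (Seginer, 2000.) If a matrix has iid centered entries, its expected norm is at most an absolute constant times the expected maximal Euclidean length of its lines.

**(B)** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13.) Let $Y$ be $p\times n$ with independent centered entries, bounded by $K$ and of variance at most $s^2/n$. Then $P(\|Y\|>Cs+r)\le(n+p)e^{-cr^2/K^2}$ for $r>0$, where $c,C$ depend only on $y$.

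**(C)** (Talagrand's inequality; see Boucheron, Lugosi and Massart, 2013, Theorem 6.10.) If $F$ is a convex 1-Lipschitz function of independent variables, each ranging in an interval of length $K$, then $P(F>EF+r)\le e^{-r^2/2K^2}$.

**(D)** Let $Y$ be $p\times n$ with iid centered entries, bounded by $C/\sqrt n$ and of variance at most $1/n$. For fixed $t>\sqrt y$, uniformly in unit vectors $u,v$,
$$E\|Y+\sqrt t\,uv'\|\le\sqrt{f(t)}+o(1).$$
For Gaussian entries of variance $1/n$, this follows from Benaych-Georges and Nadakuditi (2012, Section 3.1), rotation invariance and Gaussian concentration. Jensen's inequality allows a smaller variance. Corollary 2.7 of Brailovskaya and van Handel (2024) shows that passing to $Y$ changes the expectation by $o(1)$, uniformly in the deterministic summand.

**(E)** (Marchenko–Pastur law; see Bai and Silverstein, 2010, Theorem 3.10.) Under (2.1), the spectral distribution of $X'X$ converges in probability to a law $F_y$ on $[0,\lambda_+]$ whose support contains $\lambda_+$. For $t>\sqrt y$,
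$$\int\frac{dF_y(s)}{f(t)-s}=\frac1{1+t}.$$

**(F)** (Benaych-Georges, Bordenave and Knowles, 2020, Theorem 2.5 and Lemma 4.1.) Let $H$ be symmetric of order $N$, with independent centered entries on and above the diagonal, $|H_{ij}|\le1$ and $EH_{ij}^2\le1/N$. For $\lambda>1$, its non-backtracking matrix has spectral radius below $\lambda$ with probability at least $1-CN^{3-c\log\lambda}$, where $c,C$ are absolute. Moreover, $\lambda$ is an eigenvalue of that matrix if and only if $M(\lambda)-H(\lambda)$ is singular, where
$$H_{ij}(\lambda)=\frac{\lambda H_{ij}}{\lambda^2-H_{ij}^2},\qquad M(\lambda)=\operatorname{diag}\Big(1+\sum_j\frac{H_{ij}^2}{\lambda^2-H_{ij}^2}\Big).$$

We shall view the large entries as a sparse deformation of the small ones, as Bordenave and Caputo (2014) and Augeri (2016) do. The first lemma handles all such deformations at once.

**Lemma 2.1 (Deformation Lemma).** *Let $t>\sqrt y$ and $\gamma>0$. There is $\theta>0$ such that, for every sufficiently large fixed $T$, the following has probability at least $1-e^{-cn}$. For all matrices $A$ with $\|A\|^2\le t$ and at most $\theta n$ nonzero lines,*
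$$\|X-X^T+A\|\le\sqrt{f(t)}+\gamma.$$

**Proof.** Fix $T_0$ with $\sigma(T_0)$ small. By (B), for each $T\ge T_0$ we have $\|X^{T_0}-X^T\|\le\gamma/4$ outside an event of probability $e^{-cn}$. Put $Y=X-X^{T_0}$. By (C) and (D), for unit vectors $u,v$,
$$P\big(\|Y+\sqrt t\,uv'\|>\sqrt{f(t)}+\gamma/2\big)\le e^{-c_0n},$$
where $c_0$ depends only on $\gamma$ and $T_0$.

Consider the pairs of unit vectors with at most $\theta n$ nonzero coordinates each. If $\theta$ is small, they have a net of mesh $\gamma/(8\sqrt t)$ and cardinality at most $e^{c_0n/2}$. Hence, with probability at least $1-e^{-c_0n/2}$, all these pairs satisfy $\|Y+\sqrt t\,uv'\|\le\sqrt{f(t)}+3\gamma/4$.

Given $A$, choose unit vectors $a,b$ with $\|Y+A\|=a'(Y+A)b$. Let $u,v$ be the normalized restrictions of $a,b$ to the nonzero rows and columns of $A$. Then $a'Ab\le\sqrt t\,(a'u)(v'b)$. If a restriction vanishes, this holds with suitably signed coordinate vectors $u,v$. Thus $\|Y+A\|\le\|Y+\sqrt t\,uv'\|$. ∎

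**Lemma 2.2.** *Let $H$ be as in (F), and let $L=\{i:\sum_jH_{ij}^2\le1\}$. For every $D$ there is $C_D$ such that, for large $N$, the principal submatrix $H_L$ has largest eigenvalue at most $C_D$ with probability at least $1-N^{-D}$.*

**Proof.** Choose a constant $\lambda\ge2$ that exceeds the spectral radius in (F) with the required probability. The matrix $M(s)-H(s)$ is then nonsingular for $s\ge\lambda$ and tends to the identity as $s\to\infty$. So it is positive definite at $s=\lambda$.

On $L$, the diagonal of $M(\lambda)$ is at most $1+1/(\lambda^2-1)$. Also $|\lambda H_{ij}(\lambda)-H_{ij}|\le H_{ij}^2/(\lambda^2-1)$, so $\|\lambda H(\lambda)_L-H_L\|\le1/(\lambda^2-1)$. Hence the largest eigenvalue of $H_L$ is at most $\lambda+1$. ∎

## 3. SOME RESULTS ON THE LARGE ENTRIES

Reducing the norm of a random matrix by deleting entries is a familiar device; see Le, Levina and Vershynin (2017). We need the sharp relation between the sum of squares deleted and the probability of failure. The proof starts from Marton's (1996) idea of conditioning on the exceptional event and applying the chain rule for entropy.

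For a set $J$ of positions, $Z_J$ denotes the matrix that agrees with $Z$ on $J$ and vanishes elsewhere.

**Lemma 3.1 (Deletion Lemma).** *Let $Z$ be $p\times n$ with iid entries distributed as $z$. Suppose that $b>0$, $0<\eta<1$ and $nEz^2e^{(1+\eta)bz^2}\le\rho^2$. For every $h>0$, with probability at least $1-e^{-h}$ there is a set $J$ such that*
$$\|Z_J\|_F^2\le\frac{h}{(1-\eta)b},\qquad \|Z-EZ-Z_J\|\le\frac C\eta\left(\rho+\rho\sqrt{\frac hn}+\sqrt{\frac{\log(n+p)}{\eta b}}\right).$$
*Here $C$ depends only on $y$.*

**Proof.** Let $\Omega$ be the event that no such $J$ exists. Suppose $P(\Omega)>e^{-h}$, and put $Q=P(\cdot\mid\Omega)$. List the entries as $z_1,\dots,z_{pn}$ and let $\mu$ be the law of $z$. Under $Q$, given the earlier entries, $z_i$ has a density $g_i$ with respect to $\mu$. With $\varphi(g)=g\log g-g+1\ge0$, the chain rule gives
$$\sum_iE_Q\int\varphi(g_i)\,d\mu=-\log P(\Omega)<h.\tag{3.1}$$

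Put $\Gamma(z)=e^{1+bz^2}$ and $J=\{i:g_i(z_i)>\Gamma(z_i)\}$. When $g>\Gamma(z)$ we have $\varphi(g)\ge bz^2g$. Therefore
$$E_Q\|Z_J\|_F^2\le h/b.\tag{3.2}$$

Let $\hat z_i=z_iI_{[i\notin J]}$, and let $m_i$ be its conditional mean under $Q$ given the earlier entries. Then $Z-EZ-Z_J=\Delta+Y$, where $\Delta_i=m_i-Ez$ and $Y_i=\hat z_i-m_i$.

We first bound $\Delta$. We have $(g-1)^2\le2\max(1,g)\varphi(g)$, and $\varphi(g)\ge1$ for $g\ge e$. Hence $(gI_{[g\le\Gamma]}-1)^2\le2\Gamma\varphi(g)$. By the Cauchy–Schwarz inequality,
$$\Delta_i^2=\Big(\int z\,(g_iI_{[g_i\le\Gamma]}-1)\,d\mu\Big)^2\le2\int z^2\Gamma\,d\mu\int\varphi(g_i)\,d\mu.$$
So (3.1) gives
$$E_Q\|\Delta\|_F^2\le2e\rho^2h/n.\tag{3.3}$$

To bound $Y$, define a variable $\zeta\ge0$ by
$$P(\zeta>r)=\min\Big\{1,\int_{|z|>r}\Gamma\,d\mu\Big\},\qquad r\ge0.$$
Given the earlier entries, $|\hat z_i|$ is stochastically smaller than $\zeta$. Let $\chi$ be an independent random sign and $\hat z_i^*$ a conditionally independent copy of $\hat z_i$. For convex $\Psi$, conditionally on the earlier entries,
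$$E_Q\Psi(Y_i)\le E_Q\Psi(\hat z_i-\hat z_i^*)\le E_Q\Psi(2\chi|\hat z_i|)\le E\Psi(2\chi\zeta).$$
The last step holds because $\Psi(r)+\Psi(-r)$ is nondecreasing for $r\ge0$. The norm is convex in each entry. Replacing the entries one at a time, from the last to the first, we get
$$E_Q\|Y\|\le2E\|(\chi_i\zeta_i)\|,$$
where the matrix on the right has iid entries.

Next,
$$Ee^{\eta b\zeta^2}-1\le\int(e^{\eta bz^2}-1)\Gamma\,d\mu\le e\eta b\rho^2/n.$$
By Jensen's inequality, the expected maximum of $\sum\zeta_i^2$ over the $n+p$ lines is at most $C\rho^2+\log(n+p)/(\eta b)$. Now (A) yields
$$E_Q\|Y\|\le C\Big(\rho+\sqrt{\log(n+p)/(\eta b)}\Big).\tag{3.4}$$

By (3.2) and Markov's inequality, our set $J$ violates the first required inequality with $Q$-probability at most $1-\eta$. By (3.3) and (3.4), it violates the second with $Q$-probability at most $\eta/2$ if $C$ is large. This contradicts $Q(\Omega)=1$. ∎

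For the rest of this section fix $t>0$ and $0<\gamma<\min(1,t)$, and put
$$\eta=\frac{\gamma}{3t},\qquad d^2=\frac{\gamma^2}{16(2+t)},\qquad j_0=\lceil t/d^2\rceil.$$
An entry of $X$ is called *giant* if its modulus exceeds $d$. Given $T$, put
$$z=xI_{[T/\sqrt n<|x|\le d]},$$
and let $Z$ be the corresponding matrix. For iid copies $x_i$ of $x$, put
$$\nu_j(s)=n^jP\big(x_1,\dots,x_j\text{ are giant},\ x_1^2+\dots+x_j^2\ge s\big),\qquad \nu_0(s)=I_{[s\le0]}.$$
By (2.1), for each fixed $r>0$,
$$nP(|x|>r)\to0,\qquad nE|x|I_{[|x|>r]}\to0.\tag{3.5}$$
In particular, $\nu_j\le1$ for large $n$.

The next lemma shows that a single row attains the exponent of Lemma 3.1.

**Lemma 3.2 (One-Row Lemma).** *Let $0<\rho\le1$. For every sufficiently large fixed $T$ there is $b=b_n\in(0,\infty]$ such that*

*(a) $nEz^2e^{(1+\eta)bz^2}\le\rho^2$;*

*(b) for each fixed $j\ge0$, all $u\in[0,t]$ and all real $s$,*
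$$e^{-(1-\eta)bu}\,\nu_j(s)\le C_j\,\pi_n(u+s-4\gamma).$$

The value $b=\infty$ is used only when $z=0$ a.s., with the convention $\infty\cdot0=0$. In that case only $u=0$ needs to be considered, here and in Lemmas 3.3 and 3.4.

**Proof.** Let $m(r)=nEz^2e^{rz^2}$. For large $T$ we have $m(0)\le\sigma^2(T)<\gamma$. Define $\beta$ by $m(\beta)=t$, and put $b=(1-2\eta)\beta$. By Hölder's inequality,
$$m((1+\eta)b)\le m((1-\eta)\beta)\le\sigma(T)^{2\eta}t^{1-\eta}.$$
This proves (a).

For (b), take $r=0$ if $u\le3\gamma$. Otherwise choose $r\in[0,\beta]$ with $m(r)=u-2\gamma$. Write $v=m(r)$. Since $3\eta u\le\gamma$, in both cases
$$v-\gamma\ge u-4\gamma,\qquad r(v+\gamma)\le(1-3\eta)\beta u\le(1-\eta)bu.$$

Give $x_1,\dots,x_{n-j}$ the product law in which each has density $R^{-1}e^{rz^2}I_{[|x|\le d]}$ with respect to the law of $x$. The normalizing constant satisfies $1-1/n\le R\le1+t/T^2$. Under this law, for large $T$ and $n$, the means of $\sum z_i^2$ and $\sum x_i^2$ are within $\gamma/2$ of $v$ and $1+v$ respectively. Both variances are at most $d^2(2+t)$. So, with probability at least $1/2$,
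$$\sum z_i^2\le v+\gamma,\qquad \sum x_i^2\ge1+v-\gamma.$$
Under the original law it follows that
$$P\Big(\max_{i\le n-j}|x_i|\le d,\ \sum_{i\le n-j}x_i^2\ge1+u-4\gamma\Big)\ge\tfrac12R^{n-j}e^{-r(v+\gamma)}\ge\tfrac18e^{-(1-\eta)bu}.$$
Require the other $j$ entries of the row to be giant, with sum of squares at least $s$. The $\binom nj$ choices of their positions give disjoint events, and (b) follows. ∎

Fix also $\theta>0$. We say that $X^T$ *splits* if there is a matrix $A$ with at most $\theta n$ nonzero lines such that
$$\|A\|^2\le t,\qquad \|X^T-A\|\le2\gamma.$$

**Lemma 3.3.** *For every sufficiently large fixed $T$,*
$$P(X^T\text{ does not split})\le n^C\pi_n(t-5\gamma)+e^{-cn}.$$

**Proof.** Let $U$ be the least value of $\|Z_J\|_F^2$ over the sets $J$ with $\|Z-EZ-Z_J\|\le\gamma$, and $U=\infty$ if there is none. Let $V$ be the sum of squares of all giant entries.

Suppose $U+V\le t$. Take $A$ to be an optimal $Z_J$ plus the matrix of giant entries. The two supports are disjoint, so $\|A\|_F^2\le t$. Hence $A$ has at most $tn/T^2$ nonzero entries. By (3.5), the expectation of the matrix of giant entries has norm $o(1)$. So $X^T$ splits, and it remains to bound $P(U+V>t)$.

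Take $b$ from Lemma 3.2, with $\rho$ small. We claim that
$$P(U\ge u)\le n^Ce^{-(1-\eta)bu}+e^{-n},\qquad 0\le u\le t.\tag{3.6}$$
Let $C_1$ be a large constant. If $u=0$ or $b<C_1\log n$, the right side is at least one for $C=C_1t$. Otherwise apply Lemma 3.1 with $h=\min\{(1-\eta)bu',n\}$ and let $u'\uparrow u$.

If $U+V>t$, put $u=\gamma\lfloor\min(U,t)/\gamma\rfloor$. Then $U\ge u$, and some $j\le j_0$ giant entries have sum of squares at least $t-u-\gamma$. Here $j=0$ is allowed.

Given the values of these $j$ entries, $Z$ is distributed as $Z$ conditioned to vanish at their positions. Since $P(z=0)\ge1/2$, this conditioning multiplies probabilities by at most $2^j$. Summing over the positions and the finitely many values of $u$, we get
$$P(U+V>t)\le\sum_u\sum_{j\le j_0}(2p)^j\,\nu_j(t-u-\gamma)\,P(U\ge u).$$
Now use (3.6) and Lemma 3.2(b). ∎

When $\pi_n$ is only polynomially small, the factor $n^C$ is too large. We reduce it by counting trees.

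**Lemma 3.4.** *Let $D>0$. For every sufficiently large fixed $T$,*
$$P(X^T\text{ does not split})\le n(\log n)^C\pi_n(t-5\gamma)+n^{-D}.$$

**Proof.** We may assume $\pi_n(t-5\gamma)\le1/n$. With the constant of Lemma 2.2, choose $\omega>0$ such that $2\omega C_{D+1}\le\gamma/2$. Put $r=\lceil2t/\omega^2\rceil$. Apply Lemma 3.2 with $\rho$ so small that
$$(2r+1)(2+y)\rho^2\le\min(\eta\gamma,\omega^2/2).\tag{3.7}$$
Part (a) of that lemma gives
$$Ee^{bz^2}\le e^{b\rho^2/n},\qquad Ee^{bz^2}I_{[|z|>1/\log n]}\le(\log n)^2/n.\tag{3.8}$$
Part (b), with $(j,u,s)=(0,t,-\gamma)$ and with $(j,u,s)=(j_0,0,t-\gamma)$, gives
$$b\ge c\log n,\qquad nP(|x|>d)\le n^{-c}.\tag{3.9}$$

Let $B$ retain the entries of $X$ of modulus greater than $1/\log n$. By (B), for large $T$, we have $\|X^T-(B-EB)\|\le\gamma$ outside an event of probability $n^{-D-1}$.

Call a line *heavy* if its Euclidean length in $B$ exceeds $\omega$, and *light* otherwise. Let $A$ retain the entries of $B$ that lie in a heavy line. We check the three requirements on $A$.

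*The number of nonzero lines.* By (3.7)–(3.9) and Chernoff's bound, a given line is heavy with probability at most $n^{-c}$. The rows are independent, and so are the columns. Hence, for some $c'>0$, there are at most $n^{1-c'}$ heavy lines outside an event of probability $n^{-D-1}$.

Each entry of $B$ is nonzero with probability at most $(\log n)^2/n$. So, outside another event of probability $n^{-D-1}$, every line of $B$ has at most $(\log n)^3$ nonzero entries. Then $A$ has $o(n)$ nonzero lines.

*The remainder.* Let $\hat B$ retain the entries of $B$ of modulus at most $\omega$. Let $L$ be the set of positions whose row and column are both light. Then
$$B-EB-A=(\hat B-E\hat B)_L-(E\hat B)_{L^c}-E(B-\hat B).$$
The last term has norm $o(1)$ by (3.5). So does the middle term, because $|E\hat B_{11}|\le(\log n)/n$ and $|L^c|\le Cn^{2-c'}$.

For the first term, apply Lemma 2.2 to the symmetric matrix with zero diagonal blocks and off-diagonal block $(\hat B-E\hat B)/(2\omega)$. Its entries are bounded by one and have variance $o(1/n)$, and the light lines have length at most one in it. Thus $\|(\hat B-E\hat B)_L\|\le\gamma/2$ outside an event of probability $n^{-D-1}$. Altogether $\|X^T-A\|\le2\gamma$.

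*The norm of $A$.* Regard lines as vertices and nonzero entries of $A$ as edges. If $\|A\|^2>t$, some connected component has sum of squares greater than $t$. Every edge has a heavy end, so the heavy vertices of this component can be ordered with each one, after the first, within distance two of an earlier one. Take the first $r$ of them, or all if there are fewer. The edges meeting them have sum of squares at least $t$.

Hence there is a tree with $\ell\le2r$ edges, all nonzero in $B$, such that the entries of $B$ meeting its vertices have sum of squares at least $t$. There are at most $Cn^{\ell+1}$ possible trees with $\ell$ edges.

Fix one, and let $F$ be the set of the other positions meeting its vertices, so that $|F|\le(2r+1)(2+y)n$. Let $U$ be the sum of $z^2$ over the tree and $F$, and put $u=\gamma\lfloor\min(U,t)/\gamma\rfloor$. Suppose that exactly $i$ edges of the tree are giant. Then these edges, together with some $j\le j_0$ giant entries in $F$, have sum of squares at least $t-u-\gamma$.

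For fixed $u$ and fixed positions of these $i+j$ entries, this has probability $n^{-i-j}\nu_{i+j}(t-u-\gamma)$. Condition on their values. By (3.7) and (3.8), the probability that $U\ge u$ and that the other $\ell-i$ edges have $|z|>1/\log n$ is at most
$$\big((\log n)^2/n\big)^{\ell-i}e^{-(1-\eta)bu}.$$
This is immediate for $u=0$. For $u\ge\gamma$ it is Chernoff's bound, since $\rho^2|F|/n\le\eta u$.

There are at most $Cn^j$ choices of the positions. After summing over them and over the trees, each of the finitely many choices of $(\ell,i,j,u)$ contributes at most
$$Cn(\log n)^{2\ell}\,\nu_{i+j}(t-u-\gamma)\,e^{-(1-\eta)bu}.$$
Lemma 3.2(b) completes the proof. ∎

## 4. UPPER TAIL OF THE LARGEST EIGENVALUE

**Theorem 4.1.** *Let the entries of $W$ be iid and satisfy (2.1), and let $p/n\to y\in(0,\infty)$. For every $t>\sqrt y$ and $0<\varepsilon<1$ there is $c>0$ such that, for all large $n$,*
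$$c\min\{1,n\pi_n(t+\varepsilon)\}-e^{-cn}\le P(\lambda_{\max}>f(t))\le n\,\pi_n(t-\varepsilon)^{1-\varepsilon}+e^{-cn}.$$

**Proof.** We begin with the upper bound. Choose $t'$ with $\max(\sqrt y,t-\varepsilon/2)<t'<t$. Then choose a small $\gamma\le\varepsilon/10$ with $\sqrt{f(t')}+3\gamma\le\sqrt{f(t)}$. Use the preceding lemmas with $t'$ in place of $t$, taking $\theta$ from Lemma 2.1.

If $X^T$ splits and the event of Lemma 2.1 occurs, then $\lambda_{\max}=\|X\|^2\le f(t)$. Write $\pi=\pi_n(t-\varepsilon)$. Lemmas 3.3 and 3.4, each with its own $T$, give
$$P(\lambda_{\max}>f(t))\le n^{C_0}\pi+e^{-cn},\tag{4.1}$$
$$P(\lambda_{\max}>f(t))\le n(\log n)^C\pi+n^{-C_0/\varepsilon}+e^{-cn}.\tag{4.2}$$
If $\pi\le n^{-C_0/\varepsilon}$, use (4.1). If $n^{-C_0/\varepsilon}<\pi<1/n$, use (4.2) and $\pi^{-\varepsilon}\ge n^\varepsilon$. If $\pi\ge1/n$, the asserted bound is trivial.

We turn to the lower bound. Put $\lambda=f(t)$, and choose $\gamma\in(0,1)$ with
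$$(1-\gamma)\Big(\frac1{1+t}-\gamma\Big)\ge\frac1{1+t+\varepsilon}+\gamma.$$
Call a row $\xi$ of $X$, written as a column vector, *long* if
$$|\xi|^2\ge1+t+\varepsilon,\qquad \Big(\sum_j\xi_j\Big)^2\le\gamma n|\xi|^2.$$
Let $q$ be the probability that a given row is long.

By Hoeffding's inequality, outside an event of probability $e^{-cn}$, a row of $W$ has at most $2n/T^2$ entries exceeding $T$ in modulus, and its other entries have a sum of modulus at most $2n/T$. If also $|\xi|\ge1$, then $|\sum\xi_j|\le4\sqrt n\,|\xi|/T$. Taking $T$ large, we obtain
$$q\ge\pi_n(t+\varepsilon)-e^{-cn}.\tag{4.3}$$
We may assume $q>0$.

Let $\xi$ be the $i$th row of $X$ and $Y$ the matrix of the other rows. Put $G=g(Y'Y)$, where $g(s)=1/(\lambda-\min(s,\lambda_+))$. If $\lambda_{\max}\le\lambda$, then $\xi\xi'\le\lambda I-Y'Y\le G^{-1}$, and hence $\xi'G\xi\le1$.

Let $i\le\min(p,\lceil1/(2q)\rceil)$. By (E), with probability at least $1/3$, no earlier row is long and
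$$\frac{\operatorname{tr}G-\|G\|}{n-1}\ge\frac1{1+t}-\gamma.$$
This event is independent of $\xi$. Condition on such a $Y$, and on the unordered entries of a long row $\xi$. Their order is uniformly random.

The conditional expectation of $\xi\xi'/|\xi|^2$ is permutation invariant and has trace one. Its eigenvalue on the constant vector is at most $\gamma$, so its other eigenvalues are at least $(1-\gamma)/(n-1)$. Thus $\xi'G\xi/|\xi|^2$ has conditional mean at least $(1+t+\varepsilon)^{-1}+\gamma$. It is also bounded by $1/(\lambda-\lambda_+)$. Hence $\xi'G\xi>1$ with conditional probability at least $\gamma(\lambda-\lambda_+)$.

The events that row $i$ is the first long row are disjoint. Summing over $i$ gives $P(\lambda_{\max}>\lambda)\ge c\min(1,nq)$. Together with (4.3), this completes the proof. ∎

**Remark 1.** Let $\log n\ll v_n\ll n$. If $v_n^{-1}\log\pi_n(t)\to-I(t)$ for $t>\sqrt y$, with $I$ continuous, the theorem gives $v_n^{-1}\log P(\lambda_{\max}>f(t))\to-I(t)$.

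**Remark 2.** The exponential term in the upper bound cannot be removed. For random signs $\pi_n(t)=0$, but a block of ones of order $C\sqrt n$ gives $P(\lambda_{\max}>f(t))\ge e^{-C'n}$.

## 5. LIMIT OF THE HIGH MOMENTS

Define $a_n>0$ by
$$Ew^2e^{a_nw^2}=2.$$
For truncated entries this one number determines the answer. We use the conventions $1/0=\infty$ and $1/\infty=0$.

**Theorem 5.1.** *In addition to the hypotheses of Theorem 4.1, suppose $|w|\le\delta_n\sqrt n$ with $\delta_n\to0$. Let the integers $k=k_n$ satisfy $k/\log n\to\infty$, $k/n\to0$ and $k/(na_n)\to\kappa\in[0,\infty]$. Then*
$$\frac1k\log P(\lambda_{\max}>f(t))\to-\frac t\kappa\qquad(t>\sqrt y),\tag{5.1}$$
$$(E\operatorname{tr}S^k)^{1/k}\to\max\Big\{\lambda_+,\ \sup_{t>\sqrt y}f(t)e^{-t/\kappa}\Big\}.\tag{5.2}$$
*In particular, (1.1) holds if and only if $\kappa\le\kappa_*(y)$.*

**Proof.** We first note a consequence of (2.1). Suppose that $0\le s\le(1-\eta)s'$ for a fixed $\eta\in(0,1)$, that $s\to0$, and that $Ew^2e^{s'w^2}\le C$. Hölder's inequality gives $Ew^2e^{sw^2}\le e^{sT^2}+\sigma(T)^{2\eta}C^{1-\eta}$ for every $T$. Hence
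$$Ew^2e^{sw^2}\to1.\tag{5.3}$$

Fix $t>0$ and $r>0$, and put $s=rk/n$. If $r<1/\kappa$, then (5.3) applies with $s'=a_n$. So $\log Ee^{sw^2}\le s(1+o(1))$, and Chernoff's bound gives
$$\pi_n(t)\le e^{-rk(t-o(1))}.$$

If $r>1/\kappa$, then $Ew^2e^{sw^2}\to\infty$. Otherwise (5.3), applied along a subsequence to the pair $a_n,s$, would contradict the definition of $a_n$. Given $\gamma>0$, choose $s_0\in[0,s]$ with $Ew^2e^{s_0w^2}=1+t+\gamma$. Then $e^{s_0}\le Ee^{s_0w^2}\to1$.

Tilt the law of $w$ by $e^{s_0w^2}$. Under the tilted law, $S_{11}$ has mean $1+t+\gamma+o(1)$ and variance $O(\delta_n^2)$. Therefore
$$\pi_n(t)\ge\tfrac12(Ee^{s_0w^2})^ne^{-ns_0(1+t+2\gamma)}\ge\tfrac12e^{-rk(t+2\gamma)}.$$
Thus $k^{-1}\log\pi_n(t)\to-t/\kappa$, and Theorem 4.1 gives (5.1).

Since $p^{1/k}\to1$, it suffices to prove (5.2) for $(E\lambda_{\max}^k)^{1/k}$. The lower bound follows from (E) and (5.1). This settles the case $\kappa=\infty$.

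For $\kappa<\infty$, fix $r<1/\kappa$. Apply Lemma 3.1 to $X$ with $\eta=1/2$, $b=2rk/3$, $\rho^2=2$ and $h=uk$. It gives
$$P(\lambda_{\max}>Cu)\le e^{-uk}\qquad(u\ge1).$$
For a large integer $u_0$, it follows that
$$E\lambda_{\max}^kI_{[\lambda_{\max}>Cu_0]}\le\sum_{u\ge u_0}\big(C(u+1)e^{-u}\big)^k\le1.$$
Values of $\lambda_{\max}$ up to $\lambda_++\gamma$ contribute at most $(\lambda_++\gamma)^k$. Divide $(\lambda_++\gamma,Cu_0]$ into finitely many intervals of length at most $\gamma$, and apply (5.1) at their left ends. Letting $\gamma\to0$ gives the upper bound. ∎

For $\alpha>2$ and $M>1$, let $\mathcal C(\alpha,M,K_n)$ be the class of iid arrays satisfying, for large $n$,
$$Ew=0,\qquad Ew^2=1,\qquad E|w|^\alpha\le M,\qquad |w|\le K_n.$$
All of them satisfy (2.1). After standardization, the truncated arrays of Yin, Bai and Krishnaiah lie in such a class with $\alpha=3$.

The following symmetric law will be extremal:
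$$P(|w|=K_n)=(M-1)K_n^{-\alpha},\qquad |w|=v_n\ \text{ otherwise}.\tag{5.4}$$
Here $v_n$ is chosen to make the variance one. When $K_n\to\infty$ we have $1\ge v_n\to1$, so this law belongs to the class.

**Corollary 5.2.** *Let $K_n\to\infty$, $K_n/\sqrt n\to0$ and $k/\log n\to\infty$. Then (1.1) holds for every array in $\mathcal C(\alpha,M,K_n)$ if and only if*
$$\limsup_{n\to\infty}\frac{kK_n^2}{n\log K_n}\le(\alpha-2)\,\kappa_*(y).\tag{5.5}$$

**Proof.** Write $K=K_n$, and let $s=(1-\eta)(\alpha-2)K^{-2}\log K$ with $0<\eta<1$. Splitting at $|w|=K/\log K$, we get
$$Ew^2e^{sw^2}\le1+o(1)+M(K/\log K)^{2-\alpha}e^{sK^2}=1+o(1).$$
Hence $a_n\ge(\alpha-2-o(1))K^{-2}\log K$ throughout the class. If (5.5) holds, then $k=o(n)$ and $\limsup k/(na_n)\le\kappa_*(y)$. Theorem 5.1, applied along subsequences, gives (1.1).

For the law (5.4) we have $(M-1)K^{2-\alpha}e^{a_nK^2}\le2$, so $a_n\sim(\alpha-2)K^{-2}\log K$. In particular $\log n\ll na_n\ll n$, as one sees by treating $K\ge n^{1/4}$ and $K<n^{1/4}$ separately.

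If (5.5) fails, then along a subsequence there are integers $k'\le k$ with $k'/(na_n)\to\kappa\in(\kappa_*(y),\infty)$. Since $(E\lambda_{\max}^k)^{1/k}$ is nondecreasing in $k$, (5.2) for $k'$ shows that (1.1) fails. ∎

**Corollary 5.3.** *Let $\delta>0$ be fixed. Then $\sum_nP(\lambda_{\max}>\lambda_++\varepsilon)<\infty$ for every $\varepsilon>0$ and every array in $\mathcal C(\alpha,M,\delta\sqrt n)$ if and only if*
$$\delta^2\Big\lfloor\frac4{\alpha-2}\Big\rfloor\le\sqrt y.$$

**Proof.** Let $m=\lfloor4/(\alpha-2)\rfloor$. A row of $X$ has more than $m$ entries exceeding $1/\log n$ in modulus with probability at most $n^{-(m+1)(\alpha-2)/2+o(1)}$. By Bernstein's inequality, its smaller entries have sum of squares above $1+\gamma$ with probability at most $e^{-c\log^2n}$. So, for $t>m\delta^2$,
$$\pi_n(t)\le n^{-(m+1)(\alpha-2)/2+o(1)}.$$
Since $(m+1)(\alpha-2)/2>2$, Theorem 4.1 gives summability when $m\delta^2\le\sqrt y$.

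If $m\delta^2>\sqrt y$, choose $t$ and $\varepsilon<1$ with $\sqrt y<t<t+\varepsilon<m\delta^2$. Under (5.4), a row of $X$ has exactly $m$ entries of modulus $\delta$ with probability at least $cn^{-m(\alpha-2)/2}\ge cn^{-2}$. Thus $\pi_n(t+\varepsilon)\ge cn^{-2}$, and Theorem 4.1 gives $P(\lambda_{\max}>f(t))\ge c/n$. ∎

**Remark 3.** Take a fixed symmetric law with $P(|w|>u)\sim cu^{-\alpha}$, where $4<\alpha<12$. Truncate it at any level $K=o(\sqrt n)$ that leaves $W$ unchanged with probability tending to one, and standardize. Then $K/n^{2/\alpha}\to\infty$. The mass of $K/2<|w|\le K$ gives $a_n=O(K^{-2}\log K)$, so $na_n=o(n^{2/3})$.

By (5.2), $(E\operatorname{tr}S^k)^{1/k}\to\infty$ for $k=\lfloor n^{2/3}\rfloor$. For these laws, such a truncation followed by a bound on $E\operatorname{tr}S^k$ therefore cannot reach the power that corresponds to the Tracy–Widom scale. For Wigner matrices with symmetric entries, Khorunzhiy (2012) reached that power with slightly more than twelve moments.
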